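# Finite memory leaves a rounding residual: stochastic rounding is nearly optimal for high-dimensional Gaussian systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic rounding of the iterates of randomized Kaczmarz has the effect of an extra residual, which sets both the error floor and the accuracy of tail averages. We ask whether any other use of the same storage does better. A method in our model keeps $np$ bits between rows, updates them by an arbitrary rule, and may pass its state to an exact post-processor once per sweep of $n$ rows. It reads $T$ independent Gaussian rows of a system with $n$ unknowns, condition number at most $\kappa\ge20$ and residual level $0<\sigma\le1$. Let $u=2^{-p}$. We prove that if $n\ge(\kappa/(\sigma u))^{C}$, every such method has worst-case mean squared error at least
$$c\min\{1,\ n\kappa^4(\sigma^2+u^2/p)/T\},$$
where $c$ and $C$ are absolute constants. If $\kappa u$ and $\log(T/u)/\sqrt n$ are below a small constant, a batched Kaczmarz-type iteration with stochastic rounding and tail averaging attains this bound after a burn-in, up to logarithmic factors. Consequently, when $n$ exceeds a fixed power of $\kappa$ and even when $\sigma=\kappa^{-10}$, a small constant error in $\kappa^2$ sweeps requires $(1-o(1))\log_2\kappa$ bits per unknown. The accelerated count of $\kappa$ sweeps requires $(\frac32-o(1))\log_2\kappa$ bits. The exponent $C$ is large, and exactly consistent systems are not covered.

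**Keywords:** randomized Kaczmarz; stochastic rounding; low precision; tail averaging; memory lower bounds; Fisher information

**MSC:** 65F10, 65G50, 65Y20, 62C20, 68Q17

## 1 Introduction

Row-action methods such as randomized Kaczmarz [1] read one equation of $Ax=b$ at a time and keep only a few vectors between equations. The number of bits in these vectors determines the storage and much of the memory traffic. A classical rule of thumb says that a condition number $\kappa$ calls for a unit roundoff $u$ with $\kappa u<1$. This rule comes from the analysis of particular algorithms, and it does not say what can be done with a given number of bits.

For Kaczmarz itself the picture is now clear. Let $\tilde\kappa=\|A\|_F\|A^+\|$. Dereziński, Epperly, Needell and Xue [2] bound the error floor under deterministic rounding by order $\tilde\kappa^2u$, and by $\tilde\kappa u$ after iterative refinement. Chang [3] studies updates that are formed exactly and stored with stochastic rounding, abbreviated SR. The rounding errors then enter the mean squared error like an additional residual, the *rounding residual*. For $\tilde\kappa u<\frac12$ this gives a floor of order $\tilde\kappa u$ and extends the tail-averaging bound of Epperly, Goldshlager and Webber [4]. In the normalization of Section 2, the resulting bound on the mean squared error of an average over $T$ steps is of order
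$$n\kappa^4(\sigma^2+nu^2)/T .$$

The same bits can be spent in many other ways. One can keep a compensation term or a momentum vector, split the iterate as in refinement, quantize whole vectors, or store a sketch of a preconditioner. The rounding residual might therefore be a feature of one rounding rule, or it might be forced on every method with finite storage. Deciding this requires a lower bound over all algorithms.

The closest lower bounds concern other resources or other regimes.

- In exact arithmetic, $\Omega(\kappa\log(1/\epsilon))$ matrix–vector products are needed for accuracy $\epsilon$ [5,6].
- For streaming regression, subquadratic memory increases the number of rows needed [7–9]. These results do not relate the bits per unknown to the condition number.
- Bounds based on Fisher information are known for quantized samples and gradients [10,11].
- Accumulating a long sum takes logarithmically many bits per coordinate [12,13].
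- Wang and Mahoney [14] give two-sided bounds for stochastic gradient descent with rounded features, which apply to that method only.

We keep the exact updates of [3] and allow the stored state to be any string of $np$ bits. Rows are independent and Gaussian, and the output may use the state after every sweep. Our results are as follows.

1. If $\kappa\ge20$, $0<\sigma\le1$ and $n\ge(\kappa/(\sigma u))^{C}$, every method has worst-case mean squared error at least $c\min\{1,n\kappa^4(\sigma^2+u^2/p)/T\}$ (Theorem 1). Thus every method suffers a rounding residual, and both residuals are amplified by $\kappa^4$.

2. If $\kappa^{-10}\le\sigma\le1$ and $n$ exceeds a fixed power of $\kappa$, a small constant error in $S$ sweeps requires at least $2\log_2\kappa-\frac12\log_2S-\log_2\log_2\kappa$ bits per unknown (Corollary 1). At $S=\kappa^2$ this is the rule $\kappa u<1$, up to a logarithm. Acceleration to $S=\kappa$ requires half as many bits again.

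3. If $\kappa u$ and $\log(T/u)/\sqrt n$ are small, batched updates with SR and tail averaging achieve $n\kappa^4(\sigma^2+u^2)/T$ after a burn-in, up to a logarithm (Theorem 2). Where both theorems apply, the minimax error is determined up to logarithmic factors (Corollary 2).

As in [5,6], the lower bound needs large dimension, so it constrains every guarantee that is stated per sweep and uniformly in $n$. Its range of $n$ does not meet the hypothesis $\tilde\kappa u<\frac12$ of [3]. For this reason the matching method rounds its iterate once per batch instead of once per row.

**Table 1.** Closest work. "All" means that the update rule is unrestricted.

| Work | Methods | Result |
|---|---|---|
| Dereziński et al. [2] | Kaczmarz, deterministic rounding | upper bounds $\tilde\kappa^2u$ and $\tilde\kappa u$ |
| Chang [3] | Kaczmarz, SR | rounding residual; upper bounds for floor and average |
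| [5,6] | all, exact matrix–vector products | $\Omega(\kappa\log(1/\epsilon))$ products |
| [7,9] | all, subquadratic memory | up to $\Omega(n\log(1/\epsilon))$ isotropic rows |
| Wu et al. [13] | all, streaming mean estimation | order $n\log n$ bits at the optimal sample size |
| This paper | all, $np$ bits, Gaussian rows, large $n$ | error $n\kappa^4(\sigma^2+u^2)/T$ up to logarithms, attained for small $\kappa u$ |

Section 2 describes the model. Section 3 states the lower bound and reduces it to an estimate for one block of rows, which Sections 4 and 5 establish. Section 6 gives the matching method and Section 7 concludes. The two main lemmas are proved in Appendix A.

## 2 Setting

Let $\kappa\ge20$ and $0<\sigma\le1$. A *system* is a pair $(\Sigma,x_\star)$ with $\kappa^{-2}I\preceq\Sigma\preceq I$ and $x_\star\in\mathbb R^n$, $\|x_\star\|\le1$. Its rows are independent pairs
$$a_t\sim N(0,\Sigma),\qquad b_t=a_t^Tx_\star+r_t,$$
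where $r_t\sim N(0,\sigma^2)$ is independent of $a_t$. This models uniform sampling from a very tall matrix with condition number at most $\kappa$, whose least-squares residual has entries of size $\sigma$.

Let $p\ge1$ be an integer and $u=2^{-p}$. A *$p$-bit method* has states $s_0,s_1,\dots,s_T$ in a set of $2^{np}$ elements. The state $s_0$ is fixed, and $s_t$ is drawn given $(s_{t-1},a_t,b_t)$. Here and below, "drawn given $W$" means that the conditional law given everything generated earlier depends only on $W$. The rule may depend on $t,n,p,\kappa,\sigma,T$, but not on the system.

A *sweep* is $n$ steps, and $T$ is a multiple of $n$. The output $\bar x$ is any function of $s_n,s_{2n},\dots,s_T$. In particular, an exact average accumulated once per sweep costs no storage. Some restriction of this kind is needed, since a method whose every state is visible could simply pass on the rounded rows. The minimax error is
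$$\mathcal R=\inf_{p\text{-bit methods}}\ \sup_{\text{systems}}\ \mathbb E\|\bar x-x_\star\|^2 .$$

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\mathrm{KL}$ for relative entropy and $\mathrm I$ for mutual information, both in nats. Conditional versions are averaged over the conditioning variables. The orthogonal projectors onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. We use the following standard facts.

**(F1)** A standard Gaussian $N\times q$ matrix has norm above $\sqrt N+\sqrt q+t$ with probability at most $\mathrm e^{-t^2/2}$. A subset of a ball of radius $r$ in $\mathbb R^q$ contains an $\varepsilon$-net of at most $(1+2r/\varepsilon)^q$ points [15]. A ball of radius $r\sqrt d$ in $\mathbb R^d$ has volume at most $(2\pi\mathrm er^2)^{d/2}$.

**(F2)** The variational inequality $\mathbb E_Q\Phi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_P\mathrm e^\Phi$ holds. Hence $P(\mathcal A)\le\mathrm e^{-t}$ implies $Q(\mathcal A)\le(\mathrm{KL}(Q\|P)+1)/t$. Also, a variable that is chi-square with $j$ degrees of freedom under $P$ has $Q$-mean at most $2j+4\,\mathrm{KL}(Q\|P)$.

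**(F3)** A law $Q$ and the standard Gaussian law $\gamma$ can be coupled with mean squared distance at most $2\,\mathrm{KL}(Q\|\gamma)$ [16].

**(F4)** Let $Z$ be a bounded random vector and $U=\sqrt t\,Z+W$, with $W$ independent and standard Gaussian. Let $\Psi=\operatorname{Cov}(Z\mid U)$. Then $\frac{d}{dt}\mathrm I(Z;U)=\frac12\mathbb E\operatorname{tr}\Psi$ and $\frac d{dt}\mathbb E\operatorname{tr}\Psi=-\mathbb E\|\Psi\|_F^2$ [17,18].

**(F5)** The convolution of probability densities on $\mathbb R^d$ bounded by $M_1,M_2,\dots$ is bounded by $(\mathrm e/\sum_jM_j^{-2/d})^{d/2}$ [19]. The same holds for sub-probability densities, since each lies below a probability density with the same bound.

**(F6)** Let a scalar $\theta$ have density $a^{-1}\cos^2(\pi\theta/2a)$ on $[-a,a]$. If an observation has a smooth likelihood with Fisher information $\mathcal J(\theta)$, every estimator has mean squared error at least $1/(\mathbb E\mathcal J+\pi^2/a^2)$. This is the van Trees inequality [20].

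## 3 The rounding residual of an arbitrary method

**Theorem 1 (universal rounding residual).** *There are absolute constants $c_1,C_1>0$ with the following property. If $\kappa\ge20$, $0<\sigma\le1$ and $n\ge(\kappa/(\sigma u))^{C_1}$, then*
$$\mathcal R\ \ge\ c_1\min\Big\{1,\ \frac{n\kappa^4}{T}\Big(\sigma^2+\frac{u^2}{p}\Big)\Big\}.$$

After $\lambda\kappa^2$ sweeps, the worst-case root-mean-square error of every method is therefore at least $c\min\{1,\kappa u/\sqrt{p\lambda}\}$. Further work reduces it no faster than $T^{-1/2}$.

The theorem also bears on the ordinary residual. Exact least squares has mean squared error at most $n\kappa^2\sigma^2/(T-n-1)$. In the range of Theorem 1, limited memory costs a further factor of order $\kappa^2$ for large $T$.

**Corollary 1 (bits against sweeps).** *Let $\kappa\ge20$, $\kappa^{-10}\le\sigma\le1$ and $n\ge\kappa^{13C_1}$. If a $p$-bit method uses $S$ sweeps and has worst-case mean squared error below $c_1$, then*
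$$p\ \ge\ 2\log_2\kappa-\tfrac12\log_2S-\log_2\log_2\kappa .$$

*Proof.* We may assume $p\le2\log_2\kappa$. Then $\kappa/(\sigma u)\le\kappa^{13}$, so Theorem 1 applies and gives $\kappa^4u^2<pS$. Take logarithms. □

In exact arithmetic, accelerated stochastic gradient descent needs about $\kappa$ sweeps on nearly consistent Gaussian systems, up to logarithms [21]. In the range of Corollary 1, no implementation keeps this speed with fewer than about $\frac32\log_2\kappa$ bits per unknown, counted over all its vectors.

**The hard systems.** Put $\varepsilon=20/\kappa$ and
$$B=2p+1,\qquad m_0=2^{18(2B+3)},\qquad \mu=\lceil2m_0\varepsilon^{-4}\rceil^{-1/2},$$
$$m_1=\lceil B(\mu\varepsilon)^{-4}\sigma^{-12}\rceil,\qquad k=\lceil B(2m_1)^4\varepsilon^{-12}\rceil .$$
The numbers $m_1$ and $k$ are bounded by fixed powers of $\kappa/(\sigma u)$. We choose $C_1$ so that the hypothesis of Theorem 1 implies
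$$n/2\ \ge\ k(2m_1)^2(\varepsilon\sigma)^{-7}.\tag{1}$$

Let $K\le n/2$ be a positive multiple of $k$, and put $d=n-K$ and $\bar u=2^{-np/(d-1)}$. Note that $np\le Bd$. Draw three independent parameters:

- $x_0$, uniform in the unit ball of $\mathbb R^d$;
- $X\in\mathbb R^{d\times K}$, with independent $N(0,1/d)$ entries;
- $\theta\in\mathbb R^K$, with independent entries distributed as in (F6) with $a=K^{-1/2}$, so that $\|\theta\|\le1$.

To generate a row, take independent standard Gaussians $g\in\mathbb R^d$, $\eta\in\mathbb R^K$, $\xi\in\mathbb R$, and set
$$y=X^Tg+\varepsilon\eta,\qquad z=x_0^Tg+\varepsilon\theta^T\eta+\sigma\xi .\tag{2}$$
The row is $a=\frac15(g,y)$. The right-hand side $b$ is $z/25$ plus independent centred Gaussian noise of variance $\sigma^2(1-25^{-2})$. We absorb this extra noise into the update rule, so the method reads $(g,y,z)$.

These rows have residual level $\sigma$ and solution $x_\star=\frac15(x_0-X\theta,\theta)$. By (F1), $\|X\|\le3$ with probability at least $\frac12$. In that case $\|x_\star\|\le1$, and the shear $(g,\eta)\mapsto(g,X^Tg+\eta)$ and its inverse have norm at most 4. Hence $(\varepsilon/20)^2I\preceq\Sigma\preceq I$, and we have a system in the sense of Section 2.

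The rows vary only by $\varepsilon$ in $K$ unknown directions, and $\theta$ describes the solution in those directions. The next statement limits what a method learns about it.

**Proposition 1 (information in one block).** *Assume (1). Fix $\theta$ with $\|\theta\|\le1$, and let $\theta_1$ be any $k$ of its coordinates. Let $s$ and $s'$ be the states before and after $m$ consecutive steps, where $m_1\le m\le2m_1$. Then*
$$\mathbb E\big\|\nabla_{\theta_1}\ln\mathbb P(s'\mid s,x_0,X,\theta)\big\|^2\ \le\ \frac{Ckm\,\varepsilon^4}{\sigma^2+\bar u^2},$$
*where the expectation includes $x_0$ and $X$.*

*Proof of Theorem 1.* Cut every sweep into blocks with lengths between $m_1$ and $2m_1$. Give the estimator $x_0$, $X$ and the states at all ends of blocks. Given the parameters, these states form a Markov chain, and the scores of its transitions are martingale differences. The Fisher informations of the blocks therefore add.

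Split $\theta$ into groups of $k$ coordinates and apply Proposition 1 to each group and block. The Fisher information about one coordinate, averaged over coordinates and parameters, is at most $CT\varepsilon^4/(\sigma^2+\bar u^2)$. Conditioning on $\|X\|\le3$ at most doubles this average and does not change the law of $\theta$.

Five times the last $K$ entries of $\bar x$ is an estimator of $\theta$. Apply (F6) to each coordinate with the other parameters fixed, and then use Jensen's inequality. This gives
$$\mathcal R\ \ge\ \frac1{25}\cdot\frac{K}{CT\varepsilon^4/(\sigma^2+\bar u^2)+\pi^2K}\ \ge\ c\min\Big\{1,\frac{K\kappa^4(\sigma^2+\bar u^2)}T\Big\}.$$
The choice $K=k\lfloor n/(2k)\rfloor\ge n/4$ yields the term $\sigma^2$. The choice $K=k\lfloor n/((p+2)k)\rfloor\ge n/(6p)$ has $np/(d-1)\le p+2$, hence $\bar u\ge u/4$, and yields the term $u^2/p$. □

## 4 Two limits of a finite state

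The score for $\theta$ in (2) is proportional to the product $\eta\xi$. To learn $\theta$, the state must retain something about both factors. The factor $\xi$ is hidden behind $x_0^Tg$, and the factor $\eta$ is hidden behind $X^Tg$. Our first lemma treats both situations.

One party knows $Z$, another knows a Gaussian matrix $\Gamma$, and both see $\Gamma Z$ plus noise of size $\tau$. They exchange messages. If the first message leaves $Z$ uncertain at scale $\rho$, the first party can predict the noise only with correlation of order $\tau/\rho$.

**Lemma 1 (masked noise).** *Let $0<\tau,\rho\le1$ and $B\ge3$, and let $d,N,q$ be positive integers with*
$$Bq^4\tau^{-12}\le N\le\tau^7q^{-2}d .\tag{3}$$
*Let $Z\in\mathbb R^{d\times q}$, $\Gamma\in\mathbb R^{N\times d}$ and $\Xi\in\mathbb R^{N\times q}$ be independent, the last two standard Gaussian, and put $Y=\Gamma Z+\tau\Xi$. Let a finite-valued message $\alpha$ be drawn given $(Z,Y)$. Then let a message $\beta$ with at most $\mathrm e^{Bd}$ values be drawn given $(\Gamma,Y,\alpha)$.*

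*Fix $f\in\mathbb R^q$ with $\|f\|\le1$, and put $\nu(Z,V)=f^T(Z^TP_V^\perp Z+\tau^2I)^{-1}f$. Assume that*
$$\mathbb P\big(\|Z\|\le2,\ \nu(Z,V)>\rho^{-2}\big)\le\mathrm e^{-d/4}\tag{4}$$
*for every $q$-dimensional subspace $V=V(Y,\alpha)$ of $\mathbb R^d$. Then every $v=v(Z,Y,\alpha,\beta)\in\mathbb R^N$ with $\|v\|\le1$ satisfies*
$$\mathbb P\big(\|Z\|\le2,\ v^T\Xi f>C\sqrt N\,\tau/\rho\big)\le\mathrm e^{-N\tau^2}.$$

For $\xi$ we shall have $\rho\approx\bar u$, because $np$ bits cannot locate $x_0$ more accurately. This is the source of the rounding residual.

For $\eta$ we shall have a constant $\rho$, because no long, evenly weighted sum of rows can be accumulated accurately. This phenomenon is known from the coin problem [12] and from streaming mean estimation [13]. We need a weighted version with exponentially small success probability.

**Lemma 2 (long sums).** *Let $B\ge1$ be an integer, $m_0=2^{18(2B+3)}$ and $d\ge10m_0$. Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $s_0$ be fixed, and let $s_t$ be drawn given $(s_{t-1},g_t)$ from a set of at most $2^{Bd}$ elements. If $f$ is a unit vector with $\|f\|_\infty^2\le1/(2m_0)$, then every function $w$ satisfies*
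$$\mathbb P\Big(\Big\|\sum_tf_tg_t-w(s_m)\Big\|\le2^{-9}\sqrt d\Big)\le\mathrm e^{-d/2}.$$

## 5 The information in one block

*Proof of Proposition 1.* Stack the variables $g,\eta,\xi,z$ of the block into $G\in\mathbb R^{m\times d}$, $H\in\mathbb R^{m\times K}$ and $\xi,z\in\mathbb R^m$. Write $X=[X_1,X_2]$ and $H=[H_1,H_2]$ in accordance with $\theta=(\theta_1,\theta_2)$. Call an event *rare* if its probability is at most $C(\varepsilon\sigma)^4$.

Differentiating the Gaussian density of $z$ shows that the score is
$$\nabla_{\theta_1}\ln\mathbb P(s'\mid s,x_0,X,\theta)=\frac\varepsilon\sigma\,\mathbb E[H_1^T\xi\mid x_0,X,s,s'] .$$
Let $v=v(x_0,X,s,s')\in\mathbb R^k$ be a unit vector in its direction, and put $h=H_1v$. The norm of the score is $\frac\varepsilon\sigma\mathbb E[h^T\xi\mid x_0,X,s,s']$. By Jensen's inequality, it suffices to prove
$$\mathbb E\,(h^T\xi)_+^2\le\frac{Ckm\,\varepsilon^2\sigma^2}{\sigma^2+\bar u^2}.\tag{5}$$

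*Step 1: the factor $\xi$.* We claim that every unit vector $v'=v'(x_0,X,H,s,s')\in\mathbb R^m$ satisfies, outside a rare event,
$$v'^T\xi\le C\sqrt m\,\sigma/(\sigma^2+\bar u^2)^{1/2}.\tag{6}$$

Condition on $(X,H,s)$. Except with probability $2^{-d}$ we have $\mathbb P(s\mid X)\ge2^{-np-d}$. In that case the conditional law of $x_0$ is at most $2^{np+d}$ times the uniform law. Apply Lemma 1 with
$$N=m,\quad q=f=1,\quad \tau=\sigma,\quad Z=x_0,\quad \Gamma=G,\quad \Xi=\xi,\quad \beta=s',\quad \rho=\bar u/16,$$
and with $\alpha$ constant. All data of the block are functions of $G$ and $Y=Gx_0+\sigma\xi$, so $\beta$ is of the allowed form. Condition (3) follows from (1) and the definition of $m_1$.

To check (4), note that $\nu>\rho^{-2}$ places $x_0$ within distance $\rho$ of the line $V(Y)$. The density of $Y$ given $x_0$ is at most $(\sqrt5/\sigma)^m\le\mathrm e^d$ times the $N(0,5I)$ density. At the cost of this factor we may treat the line as fixed. A tube of radius $\rho$ around a line fills at most a fraction $d\rho^{d-1}$ of the unit ball. The probability in (4) is thus at most
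$$\mathrm e^d\,2^{np+d}\,d\rho^{d-1}=16d\,(\mathrm e/8)^d\le\mathrm e^{-d/4}.$$

Lemma 1 gives $v'^T\xi\le C\sqrt m\,\sigma/\bar u$ except with probability $\mathrm e^{-m\sigma^2}$. Also $\|\xi\|\le3\sqrt m$ except with probability $\mathrm e^{-m/2}$. These exceptions are rare, and the smaller of the two bounds gives (6).

*Step 2: the factor $H_1$.* Let $\mathcal D=\{f\in\mathbb R^m:\|f\|\le1,\ \|f\|_\infty\le\mu\}$. We claim that, outside a rare event,
$$\sup_{f\in\mathcal D}f^Th\le C\sqrt k\,\varepsilon .\tag{7}$$
Throughout this step we fix $x_0$ and $X_2$.

*(a) Removing what the state knows about $X_1$.* We have $\mathrm I(X_1;s)\le Bd$. Apply (F3) to the law of $\sqrt d\,X_1$ given $s$. This produces a matrix $\tilde X$ that has the prior law of $X_1$, is independent of $s$, and satisfies $\mathbb E\|X_1-\tilde X\|_F^2\le2B$. We draw it before the block.

Let $Y_1=GX_1+\varepsilon H_1$. Define a second law $\tilde{\mathbb P}$ by changing only the generation of $Y_1$ and $z$, to
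$$Y_1=G\tilde X+\varepsilon\tilde H,\qquad z=Gx_0+\varepsilon H_2\theta_2+\sigma\tilde\xi,$$
with fresh standard Gaussians $\tilde H,\tilde\xi$. The update rule and the function $v$ stay the same. For the laws of $(s,X_1,\tilde X,G,H_2,Y_1,z,s')$, the chain rule gives
$$\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=\frac{\mathbb E\|G(X_1-\tilde X)\|_F^2}{2\varepsilon^2}+\frac{\mathbb E\|\varepsilon H_1\theta_1\|^2}{2\sigma^2}\le\frac{mB}{\varepsilon^2}+\frac m{\sigma^2}.\tag{8}$$

Work under $\tilde{\mathbb P}$, condition on $s$, and fix $f\in\mathcal D$. We apply Lemma 1 with
$$N=k,\quad q=m,\quad\tau=\varepsilon,\quad Z=G^T/\sqrt d,\quad\Gamma=\sqrt d\,\tilde X^T,\quad\Xi=\tilde H^T,\quad\rho=2^{-12},$$
so that $Y=Y_1^T$. The message $\alpha=s'$ is drawn given $(G,Y_1)$. The message $\beta$ is the point $\hat v$ nearest to $v$ in a fixed $\varepsilon$-net of the unit sphere. It has at most $(3/\varepsilon)^k\le\mathrm e^{Bd}$ values. It is drawn given $(\Gamma,\alpha)$, because under $\tilde{\mathbb P}$ the matrix $X_1$ is independent of the block given $(\tilde X,s)$. Condition (3) follows from (1) and the definition of $k$.

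*(b) Checking (4).* Suppose that $\|Z\|\le2$ and $\nu(Z,V)>\rho^{-2}$. Since $f^TM^{-1}f=\max_\phi(f^T\phi)^2/\phi^TM\phi$ for positive definite $M$, there is a unit vector $\phi$ with
$$\|P_V^\perp Z\phi\|^2+\varepsilon^2<\rho^2\lambda^2,\qquad\lambda=|f^T\phi| .$$
Approximate $\phi$ by a point $\phi'$ of an $\varepsilon$-net of the unit sphere. Approximate $P_VZ\phi$ by a point $w$ of an $\varepsilon$-net of the ball of radius 2 in $V$. Then $\|Z\phi'-w\|\le\rho\lambda+3\varepsilon\le4\rho\lambda$.

Write $\phi'=\phi_1+\phi_2$, where $\phi_1$ holds the entries of modulus above $\mu/\varepsilon$. Then $\|\phi_1\|_1\le\varepsilon/\mu$, so $|f^T\phi_1|\le\varepsilon$. It follows that $\|\phi_2\|\ge\lambda-2\varepsilon\ge\lambda/2\ge\varepsilon$, and therefore
$$\|Z\phi_2-(w-Z\phi_1)\|\le2^{-9}\|\phi_2\|,\qquad\frac{\|\phi_2\|_\infty^2}{\|\phi_2\|^2}\le\frac{\mu^2}{\varepsilon^4}\le\frac1{2m_0}.\tag{9}$$

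When $\|Z\|\le2$, the density of $Y$ given $Z$ is at most $(\sqrt5/\varepsilon)^{mk}$ times that of a matrix with independent $N(0,5)$ entries. At the cost of this factor, we may take $Y$ independent of $G$ and then fix it. Fix also $\phi'$, the index of $w$ in its net, and the rows of $G$ in the support of $\phi_1$.

Now $w-Z\phi_1$ is a function of $s'$, and the method reads the remaining rows of $G$ as in Lemma 2. A step with a fixed row counts as a step that ignores its Gaussian vector and has coefficient zero. By Lemma 2, the event (9) has probability at most $\mathrm e^{-d/2}$. The two nets and the density factor together cost at most $(5/\varepsilon)^{3mk}$, which is below $\mathrm e^{d/4}$ by (1). This proves (4).

*(c) Returning to the true law.* Apply the conclusion of Lemma 1 with the vector $\hat v$ to every $f$ in an $\varepsilon$-net of $\mathcal D$. By (F1), $\|G\|\le2\sqrt d$ and $\|\tilde H\|\le3\sqrt k$ except with probability $\mathrm e^{-d/8}+\mathrm e^{-k/2}$. The errors from the nets are then at most $6\sqrt k\,\varepsilon$. Hence
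$$\tilde{\mathbb P}\Big(\sup_{f\in\mathcal D}f^T\tilde Hv>C\sqrt k\,\varepsilon\Big)\le(3/\varepsilon)^m\mathrm e^{-k\varepsilon^2}+\mathrm e^{-d/8}+\mathrm e^{-k/2}\le\mathrm e^{-k\varepsilon^2/4}.$$

Under $\mathbb P$, define $\tilde H=(Y_1-G\tilde X)/\varepsilon$. By (8) and (F2), the same event has $\mathbb P$-probability at most $CmB/(k\varepsilon^4\sigma^2)$, so it is rare. Moreover $\mathbb E\|\tilde H-H_1\|_F^2\le2mB/\varepsilon^2$. By Markov's inequality, the event $\|\tilde H-H_1\|_F>\sqrt k\,\varepsilon$ is rare as well. This proves (7).

*Step 3: the product.* Let $D_0$ be the right side of (7), and assume that (7) holds. Write $h=h_1+h_2$, where $h_1$ holds the $\mu^{-2}$ entries of largest modulus. Testing (7) with $f=\mu\operatorname{sign}(h_1)$ gives $\|h_1\|_1\le D_0/\mu$, and hence $\|h_2\|_\infty\le\mu D_0$. Thus $h_2/\max\{\|h_2\|,D_0\}$ lies in $\mathcal D$, and testing with it gives $\|h_2\|\le D_0$.

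The event $\|\xi\|_\infty>\mu\sqrt m\,\sigma$ has probability at most $3/(m\mu^4\sigma^4)$ by fourth moments, so it is rare. Use (6) with $v'$ in the direction of $h_2$. Outside a rare event,
$$h^T\xi\le\|h_1\|_1\|\xi\|_\infty+\|h_2\|\,v'^T\xi\le\frac{C\sqrt{km}\,\varepsilon\sigma}{(\sigma^2+\bar u^2)^{1/2}} .$$
Finally, $\mathbb E(h^T\xi)^4\le\mathbb E\|H_1^T\xi\|^4\le9k^2m^2$. By the Cauchy–Schwarz inequality, the rare event contributes at most $Ckm\,\varepsilon^2\sigma^2$ to the left side of (5). This proves (5). □

## 6 Stochastic rounding attains the bound

SR rounds a number to one of its two neighbours on a grid, with probabilities that make the error mean zero. For spacing $\delta$, the variance is at most $\delta^2/4$.

Our method combines familiar devices. It batches the row updates, treats one group of coordinates at a time so that the accumulator is small, and uses shared exponents and an exact average as in [22]. The analysis follows the second-moment argument of [3].

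Put
$$L=\lceil16\log_2(T/u)\rceil,\qquad N_b=6n\lceil1+\sigma^2/u^2\rceil,\qquad J=\lfloor T/(2N_b)\rfloor .$$
Partition the coordinates into $L$ groups of size at most $2n/L$. For a vector $x$ on a group of size $n'$, let $\lambda$ be the least power of two with $\lambda\ge\max\{\|x\|,L^{-1/2}\}$. Let $\mathrm{fl}(x)$ be its entrywise SR to the grid of spacing $32u\lambda/\sqrt{n'}$.

**Algorithm 1.** Batched row updates with stochastically rounded storage

1. Set $\hat x_0\leftarrow0$.
2. For $j=0,\dots,2J-1$:
   - Draw a group $\mathcal I$ uniformly and set $w\leftarrow0$.
   - For each of the next $N_b$ rows, add $N_b^{-1}(b-a^T\hat x_j)a_{\mathcal I}$ to $w$ and apply SR with spacing $u/\sqrt{nN_b}$.
   - Obtain $\hat x_{j+1}$ from $\hat x_j$ by replacing the group $\mathcal I$ with $\mathrm{fl}((\hat x_j)_{\mathcal I}+w)$.
3. Return $\bar x=J^{-1}\sum_{j=J}^{2J-1}\hat x_j$ and $\hat x_{2J}$.

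If $\|w\|$ or the norm of an argument of $\mathrm{fl}$ ever exceeds $T/u$, the method stops and returns zero for both outputs.

**Theorem 2 (matching method).** *There are absolute constants $c_2,C_2>0$ with the following property. Suppose that $\kappa u\le c_2$, $L^2\le n$ and $T\ge C_2\,pLn\kappa^2(1+\sigma^2/u^2)$. Then Algorithm 1 is a $p$-bit method, and on every system*
$$\mathbb E\|\hat x_{2J}-x_\star\|^2\le C_2\kappa^2u^2,\qquad\mathbb E\|\bar x-x_\star\|^2\le C_2L\,\frac{n\kappa^4(\sigma^2+u^2)}T .$$

*Proof.* We first count bits. A rounded group has norm at most $\lambda(1+32u)$. By the volume bound in (F1), it takes at most
$$\big(\sqrt{2\pi\mathrm e}\,(1+48u)/(32u)\big)^{n'}\le(2u)^{-n'}$$
values for each $\lambda$, where we use $u\le1/20$. The groups thus need $(p-1)n$ bits in total. Each entry of $w$ takes at most $3T^2/u^2\le2^{L/4}$ values, so $w$ needs at most $n/2$ bits. Each exponent takes at most $L$ values. The exponents, the group index and a stop flag therefore fit in $L^2/2\le n/2$ bits. Since $n$ divides $N_b$, every $\hat x_j$ is available at the end of a sweep.

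Now analyse the iteration without the stopping rule. Put $e_j=\hat x_j-x_\star$ and $\Delta_j=e_{j+1}-e_j$, and let $\mathbb E_j$ denote expectation given the past before step $j$. All roundings are unbiased, so $\mathbb E_j\Delta_j=-\Sigma e_j/L$.

Gaussian fourth moments give $\mathbb E_j[(b-a^T\hat x_j)^2\|a\|^2]\le3n(e_j^T\Sigma e_j+\sigma^2)$. At the end of the batch, therefore,
$$\mathbb E_j\|w\|^2\le\frac1L\Big(\|\Sigma e_j\|^2+\frac{3n}{N_b}(e_j^T\Sigma e_j+\sigma^2)+\frac{u^2}4\Big)\le\frac1L\Big(\frac32e_j^T\Sigma e_j+u^2\Big).$$
The map $\mathrm{fl}$ adds variance at most $1024u^2(\|x\|^2+1/L)$, whose conditional mean is at most $Cu^2(1+\|e_j\|^2)/L$. Since $\|e_j\|^2\le\kappa^2e_j^T\Sigma e_j$, a small enough $c_2$ gives
$$\mathbb E_j\|\Delta_j\|^2\le\frac{\frac74e_j^T\Sigma e_j+Cu^2}L,\qquad\mathbb E_j\|e_{j+1}\|^2\le\|e_j\|^2-\frac{e_j^T\Sigma e_j}{4L}+\frac{Cu^2}L.\tag{10}$$
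Hence $\mathbb E\|e_j\|^2\le\exp(-j/(4L\kappa^2))+C\kappa^2u^2$. The assumption on $T$ ensures $J\ge8pL\kappa^2$, so $\mathbb E\|e_j\|^2\le C\kappa^2u^2$ for $j\ge J$.

The vectors $\zeta_j=\Delta_j+\Sigma e_j/L$ are martingale differences, and
$$\frac JL\,\Sigma(\bar x-x_\star)=e_J-e_{2J}+\sum_{j=J}^{2J-1}\zeta_j .$$
Telescoping the second inequality of (10) and inserting the result in the first gives $\sum_{j=J}^{2J-1}\mathbb E\|\zeta_j\|^2\le C(\kappa^2u^2+Ju^2/L)$. The right side of the last display thus has mean square at most $CJu^2/L$. It follows that $\mathbb E\|\bar x-x_\star\|^2\le C\kappa^4u^2L/J$, which is the second bound.

All vectors tested by the stopping rule have second moments at most $C$. The rule is therefore triggered with probability at most $Cu^2/T$. The error in that case is at most one, and this contribution is absorbed in both bounds. □

**Corollary 2 (minimax error).** *Under the assumptions of both Theorems 1 and 2,*
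$$\frac cp\cdot\frac{n\kappa^4(\sigma^2+u^2)}T\ \le\ \mathcal R\ \le\ C\log(T/u)\cdot\frac{n\kappa^4(\sigma^2+u^2)}T .$$

*Proof.* The assumptions of Theorem 2 make the second term of the minimum in Theorem 1 at most one. □

Let $n$ be as in Corollary 1 and $\kappa^{-10}\le\sigma\le\kappa^{-1}$. By Theorem 2, the last iterate reaches any fixed accuracy with $\log_2\kappa+O(1)$ bits per unknown in $O(\kappa^2\log^2n)$ sweeps. By Corollary 1, every method needs $\log_2\kappa-O(\log\log n)$ bits to reach mean squared error below $c_1$ in that many sweeps.

## 7 Conclusions

For Gaussian systems of large dimension, the rounding residual is a consequence of finite storage. A state of $np$ bits cannot locate the solution more accurately than about $u$, and this uncertainty masks the true residual. Nor can the state accumulate a long sum of rows accurately, and this masks the directions of small singular values. The two effects multiply to give the error $n\kappa^4(\sigma^2+u^2)/T$, up to logarithms. In the range of Corollary 2, compensation, refinement, momentum and vector quantization can improve on stochastic rounding with averaging only by logarithmic factors in the worst case, at equal total storage.

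Three limitations remain. The exponent $C_1$ from our proof is large, so Theorem 1 gives no numerical bound at practical sizes. The residual may be any inverse power of $\kappa/u$, at the price of a larger dimension, but it may not be zero. Finally, when $\kappa u$ is large we have the lower bound but no matching method.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $P$ for the law in the lemma and put $D=N\tau^2$. By (3), $3q\le D\le N\le d$. Suppose that the event $\{\|Z\|\le2,\ v^T\Xi f>\lambda\}$ has probability at least $\mathrm e^{-D}$, and let $Q$ be $P$ conditioned on it. It suffices to show that
$$\mathbb E_Q\,v^T\Xi f\le C\sqrt D/\rho,$$
since the left side is at least $\lambda$. We have $Q\le\mathrm e^DP$. By the chain rule, every conditional divergence of $Q$ from $P$ is at most $D$.

*Step 1: a side observation.* We add a Gaussian observation to make the posterior covariance of $Z$ small, a device taken from [18,23]. Under both laws, let $U=\sqrt t\,Z+W$ with $W$ independent and standard Gaussian. Put
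$$\bar Z_1=\mathbb E_Q[Z\mid Y,\alpha,U],\qquad \bar Z_2=\mathbb E_Q[Z\mid Y,\alpha,U,\Gamma,\beta].$$
Let $\Psi$ be the covariance of $Z$, viewed as a vector, under the second conditioning.

Under $P$, the law of $\Gamma$ given $(Z,Y,\alpha)$ has density $P(Y\mid\Gamma,Z)/P(Y\mid Z)$ with respect to the standard Gaussian. For $\|Z\|\le2$ this density is at most $(5/\tau^2)^{Nq/2}\mathrm e^{\chi/2}$. Here $\chi=\operatorname{tr}\big(Y(Z^TZ+\tau^2I)^{-1}Y^T\big)$ is chi-square with $Nq$ degrees of freedom under $P$.

Mutual information is bounded by the divergence from any reference law that does not depend on $Z$. Take a standard Gaussian $\Gamma$ followed by the rule for $\beta$. With (F2) this gives
$$\mathrm I_Q(Z;\Gamma,\beta\mid Y,\alpha)\le D+\tfrac{Nq}2\ln(5/\tau^2)+\tfrac12\mathbb E_Q\chi\le CNq/\tau .$$

Let $t_0=\tau^2d/q$. The quantity $\mathbb E_Q\|\bar Z_2-\bar Z_1\|_F^2$ is the difference of the two mean squared estimation errors. By (F4) and the chain rule,
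$$\int_0^{t_0}\mathbb E_Q\|\bar Z_2-\bar Z_1\|_F^2\,dt\le2\,\mathrm I_Q(Z;\Gamma,\beta\mid Y,\alpha),\qquad\int_0^{t_0}\mathbb E_Q\|\Psi\|_F^2\,dt\le4q .$$
By Markov's inequality and (3), we can fix $t\le t_0$ such that
$$\mathbb E_Q\|\bar Z_2-\bar Z_1\|_F^2\le C\tau^4,\qquad\mathbb E_Q\|\Psi\|_F^2\le\frac{Cq^2}{\tau^2d}.\tag{11}$$

Let $V=V(Y,\alpha,U)$ be a $q$-dimensional subspace containing the columns of $\bar Z_1$, and write $\nu=\nu(Z,V)$. Consider the law in which $(Z,Y,\alpha)$ follows $P$ and $U$ is an independent standard Gaussian. Under this law (4) holds for our $V$, by conditioning on $U$. The divergence of the $Q$-law of $(Z,Y,\alpha,U)$ from it is at most $D+2qt\le3\tau^2d$. By (F2), $Q(\nu>\rho^{-2})\le16\tau^2$. Since $\nu\le\tau^{-2}$ always,
$$\mathbb E_Q\nu\le17\rho^{-2}.\tag{12}$$

*Step 2: the directions already observed.* Put $Z_\perp=P_V^\perp Z$. Let $\Pi\subset\mathbb R^{d+q}$ be the $2q$-dimensional space spanned by the columns of $\binom Z{\tau I}$ and by $V\times\{0\}$.

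Under $P$ and given $Z$, the variables $\alpha,U,V$ depend on $[\Gamma,\Xi]$ only through $Y$. The matrix $Y$ records the projections of the rows of $[\Gamma,\Xi]$ on the columns of $\binom Z{\tau I}$. Exposing first $Y$ and then $\Gamma P_V$ therefore shows two facts under $P$.

- In an orthonormal basis of $\Pi$ that begins with a basis of those columns, the projections of the rows on $\Pi$ form a standard Gaussian $N\times2q$ matrix $\Omega$.
- Given $(Z,Y,\alpha,U,\Gamma P_V)$, the projections of the rows on $\Pi^\perp$ are independent standard Gaussians.

Choose an orthogonal matrix $[O_1,O_2]$ as a function of $(Y,\Gamma P_V)$, such that $O_1$ has $2q$ columns, $O_2^TY=0$ and $O_2^T\Gamma P_V=0$.

The projection of $(0,f)$ on $\Pi$ has squared length $\tau^2\nu$. Splitting $(0,f)$ along $\Pi$ and $\Pi^\perp$ gives
$$\|O_1^T\Xi f\|\le\tau\sqrt\nu\,\|\Omega\|+\sqrt{\chi'},$$
where under $P$ the variable $\chi'$ is dominated by a chi-square with $2q$ degrees of freedom. From (F1) and $Q\le\mathrm e^DP$ we get $\mathbb E_Q\|\Omega\|^2\le CN$. From (F2) we get $\mathbb E_Q\chi'\le CD$. Together with (12), this yields
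$$\mathbb E_Q\|O_1^T\Xi f\|\le C\sqrt D/\rho .\tag{13}$$

*Step 3: the remaining directions.* Put $N'=N-2q$, $\Gamma'=O_2^T\Gamma$ and $\Xi'=O_2^T\Xi=-\Gamma'Z_\perp/\tau$. Let $\mathcal H=(Y,\alpha,U,\Gamma P_V,O_1^T\Gamma)$. Then $(\mathcal H,\Gamma')$ carries the same information as $(Y,\alpha,U,\Gamma)$. Let $\gamma$ be the law of $N'$ independent standard Gaussian rows in $V^\perp$.

Under $P$ and given $(Z,\mathcal H)$, the rows of $[\Gamma',\Xi']$ are standard Gaussian in $\Pi^\perp$. Thus $\Gamma'$ has density
$$\det(I+Z_\perp^TZ_\perp/\tau^2)^{N'/2}\exp(-\|\Xi'\|_F^2/2)$$
with respect to $\gamma$. Put $\Lambda=\mathbb E_Q\ln\det(I+Z_\perp^TZ_\perp/\tau^2)$.

Consider the divergence of the $Q$-law of $(\Gamma',\beta)$ given $(Z,\mathcal H)$ from the law that draws $\Gamma'$ from $\gamma$ and then applies the rule for $\beta$. By the chain rule it is at least the left side of the next inequality. By the density formula it is at most the right side:
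$$E_1:=\mathrm{KL}(Q_{\Gamma'\mid\mathcal H}\|\gamma)+\mathrm I_Q(Z;\Gamma',\beta\mid\mathcal H)\le D+\tfrac{N'}2\Lambda-\tfrac12\mathbb E_Q\|\Xi'\|_F^2 .\tag{14}$$

Let $J=\lceil\tau^{10}d/q^4\rceil$, and note that $\tau^{10}d/q^4\ge1$ by (3). Draw $Z^1,\dots,Z^J$ independently from the $Q$-law of $Z$ given $(\mathcal H,\Gamma',\beta)$. All copies share the one message $\beta$, whose entropy is at most $Bd$. By their conditional independence,
$$\begin{aligned}E_J:=\mathrm{KL}(Q_{\Gamma'\mid\mathcal H,\beta,Z^1,\dots,Z^J}\|\gamma)&\le\mathrm{KL}(Q_{\Gamma'\mid\mathcal H}\|\gamma)+Bd+J\,\mathrm I_Q(Z;\Gamma'\mid\mathcal H,\beta)\\&\le Bd+JE_1 .\end{aligned}\tag{15}$$

For a lower bound on $E_J$, put $F=\sqrt D\,O_2^Tv\,f^T$. Let $F^i$ be the same matrix with $Z^i$ in place of $Z$ in the argument of $v$. It is determined by $(\mathcal H,\beta,Z^i)$. Let $M=[Z_\perp^1,\dots,Z_\perp^J]$ and
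$$\Phi=-\tfrac12\sum_i\|\Gamma'Z_\perp^i/\tau+F^i\|_F^2 .$$
The Gaussian integral $\mathbb E_\gamma\mathrm e^\Phi$ is largest when all $F^i$ vanish, and then it equals $\det(I+M^TM/\tau^2)^{-N'/2}$. By (F2),
$$E_J\ge-\tfrac J2\,\mathbb E_Q\|\Xi'-F\|_F^2+\tfrac{N'}2\,\mathbb E_Q\ln\det(I+M^TM/\tau^2).\tag{16}$$

*Step 4: the copies are nearly orthogonal.* Let $P_i$ project onto the columns of $Z_\perp^1,\dots,Z_\perp^{i-1}$. In block elimination of $I+M^TM/\tau^2$, the $i$th Schur complement is at least $I+(Z^i_\perp)^T(I-P_i)Z_\perp^i/\tau^2$. Also $\ln\det(A+A')\le\ln\det A+\operatorname{tr}A'$ whenever $A\succeq I$ and $A'\succeq0$. Therefore
$$\mathbb E_Q\ln\det(I+M^TM/\tau^2)\ge J\Lambda-\tau^{-2}\sum_i\mathbb E_Q\|P_iZ^i\|_F^2 .$$

We have $P_i\bar Z_1=0$. As an operator on $d\times q$ matrices, $P_i$ is a projector of rank at most $q^2J$. It is independent of $Z^i$ given $(\mathcal H,\Gamma',\beta)$. By (11),
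$$\mathbb E_Q\|P_iZ^i\|_F^2\le\mathbb E_Q\|\bar Z_2-\bar Z_1\|_F^2+q\sqrt J\,\mathbb E_Q\|\Psi\|_F\le C\tau^4 .$$

Insert these estimates in (16), combine with (14) and (15), and divide by $J$. The terms containing $\Lambda$ and $\|\Xi'\|_F^2$ cancel. With the Frobenius inner product, what remains is
$$\mathbb E_Q\langle\Xi',F\rangle\le\tfrac12\mathbb E_Q\|F\|_F^2+D+Bd/J+CN\tau^2\le CD,$$
where we used $\|F\|_F^2\le D$ and $Bd/J\le Bq^4\tau^{-10}\le D$. Hence $\mathbb E_Q\,v^TO_2O_2^T\Xi f\le C\sqrt D$. Adding (13) completes the proof. □

**Proof of Lemma 2.** Put $r=2^{18}$ and $\ell=2B+2$, so that $m_0=r^{\ell+1}$. Since $\|f\|_\infty^2\le1/(2m_0)$, the steps can be divided into $m_0$ consecutive groups, on each of which $\sum f_t^2$ lies between $1/(2m_0)$ and $3/(2m_0)$. Treat each group as one step, with increment $\sum f_tg_t$, and renumber the states as $s_0,\dots,s_{m_0}$. They form a Markov chain.

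*The state cannot depend strongly on the past at every time scale.* For $r^\ell<j\le m_0$ and $1\le l\le\ell$, put
$$\iota_{j,l}=\log_2\frac{\mathbb P(s_j\mid s_{j-r^{l-1}})}{\mathbb P(s_j\mid s_{j-r^l})}.$$
Call $(j,l)$ *weak* if $\iota_{j,l}\le2d$.

Since $\mathbb E\,2^{-\iota_{j,l}}\le1$, we have $\iota_{j,l}\ge-d$ except with probability $2^{-d}$. The sum over $l$ telescopes and is at most $-\log_2\mathbb P(s_j\mid s_{j-r^\ell})$. As there are at most $2^{Bd}$ states, this is at most $(B+1)d=\ell d/2$ except with probability $2^{-d}$.

Outside an event of probability $m_0(\ell+1)2^{-d}$, all these bounds hold. Then for each $j$, at least half of the pairs $(j,l)$ are weak, since otherwise the sum would exceed $\ell d/2$. Averaging over $l$ and over residue classes, we find a scale $l$ and a set $\mathcal B$ within one residue class modulo $r^l$ such that
$$m_0/(4r^l)\le|\mathcal B|\le m_0/r^l\qquad\text{and}\qquad(j,l)\text{ is weak for every }j\in\mathcal B .$$
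There are at most $\ell\,2^{m_0}$ possible pairs $(l,\mathcal B)$. Fix one. We bound the probability that all its indices are weak and the event of the lemma occurs.

*Weak intervals leave the sum uncertain.* The intervals $(j-r^l,j]$, $j\in\mathcal B$, are disjoint. Split each into a head $(j-r^l,j-r^{l-1}]$ and a tail $(j-r^{l-1},j]$.

The sum of the increments in all tails is Gaussian, with variance at most $3/(2r)$ per coordinate. By Gaussian concentration, its norm is at most $4\cdot2^{-9}\sqrt d$ except with probability $\mathrm e^{-2d}$.

Let $A_j$ be the sum of the increments in the $j$th head, and let $v_j$ be its variance per coordinate. Then $v_j\ge r^l/(4m_0)$, so $\sum_jv_j\ge1/16$.

Condition on all increments outside the intervals and on all states not strictly inside them. This fixes $w(s_{m_0})$ and makes the intervals independent. Outside the exceptional event for the tails, the event of the lemma forces $\sum_jA_j$ into a fixed ball of radius $5\cdot2^{-9}\sqrt d$.

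Write $i=j-r^l$ and $i'=j-r^{l-1}$. By the Markov property,
$$\mathbb P(A_j\in dx,\ (j,l)\text{ weak}\mid s_i,s_j)=\sum_{s_{i'}}\mathbb P(A_j\in dx,\ s_{i'}\mid s_i)\,\frac{\mathbb P(s_j\mid s_{i'})}{\mathbb P(s_j\mid s_i)},$$
where the sum runs over those $s_{i'}$ for which the ratio is at most $4^d$. Since $A_j$ is Gaussian and independent of $s_i$, this sub-probability law has density at most $4^d(2\pi v_j)^{-d/2}$.

By (F5), the convolution of these laws over $j\in\mathcal B$ has density at most $(256\mathrm e/2\pi)^{d/2}$. By (F1), it gives the ball mass at most $(80\mathrm e\cdot2^{-9})^d\le2^{-d}$.

The total probability is therefore at most
$$m_0(\ell+1)2^{-d}+\ell\,2^{m_0}(\mathrm e^{-2d}+2^{-d})\le4^{m_0}2^{-d}\le\mathrm e^{-d/2},$$
because $d\ge10m_0$. □
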